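# Min–max regret can be harder to approximate than min–max for polynomial-time solvable problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a constant number $k$ of scenarios, Aissi, Bazgan and Vanderpooten derived fully polynomial-time approximation schemes (fptas) for min–max problems from schemes for the multi-objective versions. They treated min–max regret shortest path and spanning tree by specific arguments. We show that, unless P = NP, no general transfer to min–max regret exists, even for polynomial-time solvable problems. We construct such a problem whose multi-objective and min–max versions have an fptas, but whose min–max regret version is NP-hard to approximate within any ratio below $k$, for every $k\ge 2$. Ratio $k$ is attained by summing the scenarios. A separation also occurs in a class of knapsack problems solvable by linear programming. Its min–max regret version has no fptas for two scenarios unless P = NP, and ratio $k$ is optimal if the Small-Set Expansion Hypothesis is assumed as well. For a non-constant number of scenarios, the first problem has a 2-approximable min–max version, while its min–max regret version on $n$ variables is NP-hard to approximate within $n^{1-\varepsilon}$.

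*Keywords:* Min–max; Min–max regret; Multi-objective optimization; Non-approximability; fptas; Knapsack

## 1. Introduction

When the objective function of a combinatorial problem is uncertain, one may list $k$ possible objective functions, called *scenarios*, and seek a solution that is acceptable under all of them. The min–max criterion rates a solution by its worst value. The min–max regret criterion first subtracts from each value the optimum of the corresponding scenario. The two criteria thus differ by one constant per scenario, and these constants are easy to compute when the underlying problem is polynomial. We refer to Kouvelis and Yu [16] and to the survey [3] for background.

Aissi, Bazgan and Vanderpooten [1] initiated the study of their approximation. For constant $k$, they showed that a fully polynomial-time approximation scheme (fptas) for the multi-objective version gives one for the min–max version. By a theorem of Papadimitriou and Yannakakis [19], a pseudo-polynomial algorithm for the exact version therefore suffices. This argument does not cover regret. Nevertheless, [1] gives an fptas for the regret versions of both polynomial problems it considers, shortest path and spanning tree. The criteria behave differently there only for knapsack, where a single scenario is already NP-hard.

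Later results on polynomial problems follow the same pattern. Both versions of $s$–$t$ cut are strongly NP-hard for two scenarios [2]. Both versions have an fptas whenever they can be solved in time polynomial in the input size and in an upper bound on the optimum [4]. For non-constant $k$, Kasperski and Zieliński [14,15] raised the lower bounds of [1] to almost logarithmic ones, again for both criteria, assuming that NP has no quasi-polynomial algorithms. We know of no earlier polynomial problem for which, with constant $k$, exactly one of the two versions has an fptas.

The closest general result is due to Büsing, Goetzmann, Matuschke and Stiller [5]. They prove that approximating the efficient set is equivalent to approximating the distance to a reference point, provided that the norm of this point is added to the objective. The maximum regret is the $\ell_\infty$ distance to the ideal point, without the added term.

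In this paper we show that an fptas for the multi-objective version gives no information on min–max regret. We transform any polynomial problem with solutions of fixed size into one that has such an fptas and the same achievable regret ratios. This leads to a problem $\mathscr P^*$ for which the gap between the two criteria is as large as possible. Hence the general results of [1] cannot be extended in the natural ways (Corollary 2).

Since $\mathscr P^*$ is built for this purpose, we also separate the criteria on ordinary knapsack instances, namely those in which the digits of the weights form a totally unimodular matrix. For this class, P ≠ NP excludes an fptas, and our tight bound needs the Small-Set Expansion Hypothesis (SSEH) in addition. Table 1 collects the results.

**Table 1.** Results for two polynomial problems, with $k\ge2$ scenarios and $n$ variables. Negative results assume P ≠ NP. Both regret versions are $k$-approximable.

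| | Constant $k$: min–max | Constant $k$: regret | Non-constant $k$: min–max | Non-constant $k$: regret |
|---|---|---|---|---|
| $\mathscr P^*$ | fptas | Not $(k-\varepsilon)$-approx. | 2-approx. | Not $n^{1-\varepsilon}$-approx. |
| Unimodular knapsack | fptas (max–min) [1] | No fptas; not $(k-\varepsilon)$-approx. under SSEH | Not studied | Not studied |

Section 2 fixes the notation. We then treat a constant number of scenarios (Section 3) and a non-constant number (Section 4).

## 2. Preliminaries

As in [1], let $\mathscr C$ be the class of problems that ask to minimize $c\cdot x$, with $c\in\mathbb N^n$, over a set $X\subseteq\{0,1\}^n$ described by the instance. We assume that $X$ is non-empty. A problem is *polynomial* if an optimal solution can be found in polynomial time for every $c$ given in binary. It has *fixed size* if all solutions of an instance contain the same number of ones.

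For a polynomial problem of fixed size, we can minimize any affine function with integer coefficients of either sign, because adding a constant to all coefficients shifts all values equally. In particular, we can test whether $x\in X$ by minimizing the Hamming distance to $x$. Conversely, if all such functions can be minimized over $X$ in polynomial time, then the *complemented form* $\{(x,\mathbf 1-x):x\in X\}$ defines a polynomial problem of fixed size.

### 2.1. Min–max, min–max regret versions

Scenario $s\in\{1,\dots,k\}$ is a vector $c^s\in\mathbb N^n$. We write

$$\mathrm{val}(x,s)=c^s\cdot x,\qquad \mathrm{val}^*_s=\min_{x\in X}\mathrm{val}(x,s),\qquad R(x,s)=\mathrm{val}(x,s)-\mathrm{val}^*_s .$$

Min–Max $\mathscr P$ minimizes $\max_s \mathrm{val}(x,s)$, and Min–Max Regret $\mathscr P$ minimizes $R_{\max}(x)=\max_s R(x,s)$. For a maximization problem, the first version becomes Max–Min $\mathscr P$ and the regret is $\mathrm{val}^*_s-\mathrm{val}(x,s)$.

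Following [1], $\mathscr P'$ denotes the extension of $\mathscr P$ that allows negative coefficients as long as every solution has a non-negative value.

### 2.2. Approximation

A minimization problem is *$\rho$-approximable* if a polynomial-time algorithm always returns a solution of value at most $\rho\cdot\mathrm{opt}(I)$. An *fptas* achieves $\rho=1+\varepsilon$ in time polynomial in $|I|$ and $1/\varepsilon$.

If $\mathscr P$ is polynomial, then Min–Max Regret $\mathscr P$ is $k$-approximable (see [3]). Indeed, let $x$ be optimal for the sum of the scenarios and let $x^*$ minimize $R_{\max}$. Then

$$R_{\max}(x)\le\sum_s R(x,s)\le\sum_s R(x^*,s)\le k\,R_{\max}(x^*).\tag{1}$$

### 2.3. Multi-objective and exact versions

A set of solutions is a *$(1+\varepsilon)$-approximation of the efficient set* if, for each solution $x$, it contains a solution within a factor $1+\varepsilon$ of $x$, or better, on every criterion. An fptas for Multi-objective $\mathscr P$ computes such a set. For a constant number of criteria, such schemes exist for shortest path [19] and knapsack [8]. Choosing the best member of the set gives an fptas for Min–Max $\mathscr P$ [1, Theorem 1].

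Exact $\mathscr P$ asks for a solution with $c\cdot x$ equal to a given integer, if one exists. A pseudo-polynomial algorithm for it yields one for Min–Max Regret $\mathscr P$ with constant $k$: encode the $k$ values of a solution as the digits of one number, and try all value vectors.

## 3. Constant number of scenarios

### 3.1. General results

We first observe that min–max is never the harder of the two versions. The proof uses a rescaling familiar from weighted maximum norms (see [5,10]). The objective below is the generalized regret of [6].

**Lemma 1.** *Let $\mathscr P\in\mathscr C$ be polynomial and let $\rho\ge1$ be rational. If* Min–Max Regret $\mathscr P$ *with $k$ scenarios is $\rho$-approximable, then so is the problem of minimizing*
$$h(x)=\max_s\,(\mathrm{val}(x,s)-a_s),$$
*where the integers $a_s\le \mathrm{val}^*_s$ are part of the input. The same implication holds for the existence of an fptas.*

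**Proof.** Write $\rho=p/q$ and $g_s=\mathrm{val}^*_s-a_s\ge0$. Then $h(x)=\max_s(R(x,s)+g_s)$, and the minimum $V^*$ of $h$ is at least $V_0=\max_s g_s$.

Given an integer $V\ge V_0$, put $B_s=2p(V-g_s)+1$ and $\Lambda=\prod_sB_s$. Multiply scenario $s$ by $\Lambda/B_s$ and run the regret algorithm. Call $V$ *successful* if the returned solution $x$ has $h(x)\le\rho V$.

Every $V\ge V^*$ is successful. Indeed, a minimizer of $h$ has regret at most $V-g_s\le B_s/(2p)$ in scenario $s$, so the rescaled instance has optimum at most $\Lambda/(2p)$. Hence
$$R(x,s)\le \frac{\rho B_s}{2p}=\rho(V-g_s)+\frac1{2q}\qquad\text{for all } s.$$
This gives $q\,h(x)\le pV+\frac12$, and so $h(x)\le\rho V$ by integrality.

Binary search between $V_0$ and the $h$-value of any solution finds a successful $V$ such that $V=V_0$ or $V-1$ is unsuccessful. In both cases $V\le V^*$. □

**Corollary 1.** *Let $\mathscr P\in\mathscr C$ be polynomial. A rational approximation ratio, or an fptas, for* Min–Max Regret $\mathscr P$ *carries over to* Min–Max $\mathscr P$. *If $\mathscr P$ has fixed size, it also carries over to* Min–Max $\mathscr P'$.

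**Proof.** For the first claim take $a_s=0$. For the second, let $t$ be the size of the solutions, add to all coefficients a constant $C$ that makes them non-negative, and take $a_s=Ct$. □

The second claim is the converse of [1, Theorem 3]. We now show that nothing carries over from Min–Max $\mathscr P$ to the regret version.

Let $\mathscr Q$ be a problem with feasible set $F\subseteq\{0,1\}^m$, and write $\langle x\rangle=\sum_i2^{m-i}x_i$. The solutions of $\mathrm{Lex}(\mathscr Q)$ are the following pairs of vectors in $\{0,1\}^m$:

- the *strict pairs* $(x,y)$ with $\langle x\rangle>\langle y\rangle$, where $x$ and $y$ need not belong to $F$;
- the *diagonal pairs* $(x,x)$ with $x\in F$.

We take this set in complemented form, so that $\mathrm{Lex}(\mathscr Q)$ has $4m$ variables and fixed size. An objective function can then be written
$$\alpha(x)+\beta(y),\qquad \alpha(x)=\sum_i\alpha_i(x_i),\quad \beta(y)=\sum_i\beta_i(y_i),$$
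where $\alpha_i(0),\alpha_i(1),\beta_i(0),\beta_i(1)\in\mathbb N$.

Lexicographically ordered pairs are the vertices of the polytopes known as orbisacks [12]. The exchange used in parts (a) and (b) below is the fooling-set argument for the equality function (see [17]).

**Theorem 1.** *Let $\mathscr Q\in\mathscr C$ be polynomial and of fixed size, and let $\mathscr P=\mathrm{Lex}(\mathscr Q)$.*

*(a) $\mathscr P$ is polynomial, and* Exact $\mathscr P$ *has a pseudo-polynomial algorithm.*

*(b) For constant $k$,* Multi-objective $\mathscr P$ *and* Min–Max $\mathscr P$ *have an fptas.*

*(c) Every instance $I$ of* Min–Max Regret $\mathscr Q$ *can be transformed in polynomial time into an instance $I'$ of* Min–Max Regret $\mathscr P$ *with the same number of scenarios and the same optimum. Every solution of $I'$ yields, in polynomial time, a solution of $I$ with no larger maximum regret.*

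*(d) For constant $k$ and rational $\rho>1$,* Min–Max Regret $\mathscr P$ *is $\rho$-approximable if and only if* Min–Max Regret $\mathscr Q$ *is.*

**Proof.** The strict pairs are the paths from $e_0$ to $g_m$ in an acyclic multigraph $G$ with vertices $e_0,\dots,e_{m-1}$ and $g_1,\dots,g_m$. An arc entering level $i$ is labelled by a value of $(x_i,y_i)$ and costs $\alpha_i(x_i)+\beta_i(y_i)$. The labels are:

- $(0,0)$ and $(1,1)$ from $e_{i-1}$ to $e_i$;
- $(1,0)$ from $e_{i-1}$ to $g_i$;
- all four values from $g_{i-1}$ to $g_i$.

(a) A best strict pair is a shortest path in $G$. A best diagonal pair minimizes the affine function $\alpha+\beta$ over $F$. Thus $\mathscr P$ is polynomial.

Now let $t$ be a target value. Dynamic programming on $G$ finds a strict pair of value $t$, if there is one, in time polynomial in $|I|$ and $t$.

Suppose that there is none. Then, for each $a\in\{0,\dots,t\}$, at most one $x\in\{0,1\}^m$ satisfies
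$$\alpha(x)=a,\qquad\beta(x)=t-a .$$
Indeed, two such vectors, with the larger one placed first, would form a strict pair of value $t$. Dynamic programming over the pairs of partial sums finds all these vectors in $O(m(t+1)^2)$ steps. There are at most $t+1$ of them, and we test each for membership in $F$.

(b) Let the criteria be $\alpha^s(x)+\beta^s(y)$, $s=1,\dots,k$. Assume $\varepsilon\le 1$ and put $\delta=\varepsilon/3$. With the fptas for multi-objective shortest path, compute two $(1+\delta)$-approximations of efficient sets:

- a set $A$ for the strict pairs, under the $k$ given criteria;
- a set $D$ for the whole cube $\{0,1\}^m$, under the $2k$ criteria $\alpha^s,\beta^s$.

The second computation is a path problem on a chain of pairs of parallel arcs. We output $A\cup\{(x,x):x\in D\cap F\}$.

Strict pairs are approximated by $A$. Consider a diagonal pair $(x,x)$, and choose $x'\in D$ with $\alpha^s(x')\le(1+\delta)\alpha^s(x)$ and $\beta^s(x')\le(1+\delta)\beta^s(x)$ for all $s$. If $x'=x$, then $(x,x)$ is in the output. Otherwise one of $(x,x')$ and $(x',x)$ is a strict pair, and each of its values is at most $1+\delta$ times that of $(x,x)$. Hence $A$ approximates $(x,x)$ within $(1+\delta)^2\le1+\varepsilon$. The fptas for Min–Max $\mathscr P$ follows.

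(c) Let $c^1,\dots,c^k$ be the scenarios of $I$, and let $M=1+\max_s\sum_ic_i^s$. Define $I'$ by
$$\alpha^s(x)=c^s\cdot x+M\langle x\rangle,\qquad\beta^s(y)=M\langle\mathbf 1-y\rangle .$$
All coefficients are non-negative and have polynomial length. The value of $(x,y)$ in scenario $s$ is
$$c^s\cdot x+M(\langle x\rangle-\langle y\rangle)+M(2^m-1).\tag{2}$$

In every scenario, each strict pair is therefore worse than each diagonal pair. On diagonal pairs, (2) differs from $c^s\cdot x$ by a constant. So $(x,x)$ has the same regrets in $I'$ as $x$ has in $I$, and a strict pair can be replaced by any diagonal pair without loss.

(d) One direction follows from (c). For the other, compute the scenario optima of the given instance of $\mathscr P$. We minimize the maximum deviation from these optima separately over the two kinds of pairs, and keep the better result.

For strict pairs, apply Lemma 1 to the fptas for min–max regret shortest path [1, Theorem 5]. For diagonal pairs, note that $\mathscr Q$ has fixed size, so $\alpha^s+\beta^s$ agrees on $F$, up to an integer constant, with a linear function having coefficients in $\mathbb N$. Apply Lemma 1 to the $\rho$-approximation for $\mathscr Q$. In both cases the condition on the $a_s$ holds, since an optimum over all pairs is at most the optimum over the pairs of one kind. □

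### 3.2. A problem for which ratio $k$ is optimal

In this section we apply Theorem 1 to a problem in which the satisfying assignments of a formula are hidden among easy solutions. Hiding solutions in this way is in the spirit of the paving matroids used by Doron-Arad, Kulik and Shachnai [7].

An instance is described by a CNF formula $\varphi$ on $\nu\ge1$ variables and a number $\kappa\ge2$ of colors, written in unary. Let $\ell=\lceil\log_2\kappa\rceil$, and put
$$\lambda_j=2^{j-1}\quad(1\le j<\ell),\qquad \lambda_\ell=\kappa-2^{\ell-1}.$$
These numbers add up to $\kappa-1$. Since $1\le \lambda_\ell\le2^{\ell-1}$, each $u\in\{0,\dots,\kappa-1\}$ equals $\sum_{j\in J(u)}\lambda_j$ for some set $J(u)$, which we fix.

There is an item $(i,b,s,j)$ for each variable $i$, truth value $b\in\{0,1\}$, color $s\in\{1,\dots,\kappa\}$ and index $j\le\ell$. It has color $s$ and weight $\lambda_j$. For a selection $x$ of items, let $z_s(x)$ be the selected weight of color $s$. Put $N=\nu(\kappa-1)$.

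For a truth assignment $\tau$, let $\chi(\tau)$ select all items with $b=\tau_i$. Then $z_s(\chi(\tau))=N$ for every color $s$. Define
$$F^s=\{x:\ z_s(x)=N+\kappa-1,\ \ z_t(x)=N-1\text{ for all }t\ne s\},$$
$$F^0=F^1\cup\dots\cup F^\kappa,\qquad F=F^0\cup\{\chi(\tau):\tau\text{ satisfies }\varphi\}.$$
Let $\mathscr Q^*$ be the problem whose feasible set is $F$ in complemented form, and let $\mathscr P^*=\mathrm{Lex}(\mathscr Q^*)$.

**Lemma 2.** *Each $F^s$ is non-empty. For any two distinct assignments $\tau$ and $\sigma$, the point $\frac12(\chi(\tau)+\chi(\sigma))$ lies in the convex hull of $F^0$.*

**Proof.** We construct a random member of $F^0$ whose expectation is this point. Fix a variable $i$ with $\tau_i\neq\sigma_i$. On the items of all other variables, follow $\chi(\tau)$ or $\chi(\sigma)$, each with probability $\frac12$. These items have the required expectations, and they contribute weight $N-(\kappa-1)$ to every color. It remains to select each item of variable $i$ with probability $\frac12$.

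Draw a color $s$ uniformly. For every color $t$, put
$$u_{0,t}=(t-s-1)\bmod\kappa,\qquad u_{1,t}=(\kappa-2-u_{0,t})\bmod\kappa .$$
Each of these numbers is uniform on $\{0,\dots,\kappa-1\}$. Moreover $u_{0,t}+u_{1,t}$ equals $2\kappa-2$ if $t=s$, and $\kappa-2$ otherwise.

Among the items $(i,b,t,\cdot)$, select either those indexed by $J(u_{b,t})$ or those indexed by the complement of $J(\kappa-1-u_{b,t})$, according to an independent fair coin. Both choices have weight $u_{b,t}$. If $p_j$ is the probability that $j\in J(u)$ for a uniform $u$, then item $(i,b,t,j)$ is selected with probability $\frac12p_j+\frac12(1-p_j)=\frac12$.

The total weight is $N+\kappa-1$ for color $s$ and $N-1$ for every other color. So the selection belongs to $F^s$, and every $s$ occurs with positive probability. □

**Lemma 3.** *$\mathscr Q^*$ is polynomial and has fixed size.*

**Proof.** It suffices to minimize over $F$ a linear function $c$ with integer coefficients of either sign. Over $F^s$, we need for each color a cheapest subset of prescribed weight. This weight is at most $2N$, so dynamic programming takes polynomial time. We thus obtain a minimizer over $F^0$, of cost $c_0$ say.

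Next find an assignment $\tau_0$ that minimizes $c\cdot\chi(\tau)$ over all assignments, satisfying or not. This is done one variable at a time. For every $\tau\ne\tau_0$, Lemma 2 gives
$$c\cdot\chi(\tau)\ \ge\ \tfrac12\,c\cdot(\chi(\tau)+\chi(\tau_0))\ \ge\ c_0 .$$
So only $\chi(\tau_0)$ can improve on $c_0$, and we simply check whether $\tau_0$ satisfies $\varphi$. □

**Theorem 2.** *The problem $\mathscr P^*\in\mathscr C$ is polynomial, has fixed size, and has a pseudo-polynomial exact version. For every constant $k\ge2$:*

*(a)* Multi-objective $\mathscr P^*$ *and* Min–Max $\mathscr P^*$ *have an fptas;*

*(b) it is NP-hard to distinguish instances of* Min–Max Regret $\mathscr P^*$ *with $k$ scenarios and optimum $1$ from those with optimum $k$.*

*Hence* Min–Max Regret $\mathscr P^*$ *is $k$-approximable, but not $(k-\varepsilon)$-approximable for any $\varepsilon>0$, unless P = NP.*

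**Proof.** The positive statements follow from Lemma 3, Theorem 1 and (1).

For (b), we reduce from SAT. Given $\varphi$, take $\kappa=k$ and consider the instance of Min–Max Regret $\mathscr Q^*$ with $\mathrm{val}(x,s)=z_s(x)$. Since $F^t$ is non-empty for $t\ne s$, we have $\mathrm{val}^*_s=N-1$. Every member of $F^0$ has maximum regret $k$, and every feasible $\chi(\tau)$ has maximum regret $1$. The optimum is thus $1$ if $\varphi$ is satisfiable and $k$ otherwise. By Theorem 1(c), we obtain an instance of Min–Max Regret $\mathscr P^*$ with the same optimum. □

This example marks the limits of the general results of [1,4]. It also applies to the *budgeted version* of a problem, in which one objective is minimized subject to an upper bound on a second.

**Corollary 2.** *Unless P = NP, each of the following statements is false, even for two scenarios or objectives, and even when $\mathscr P$ ranges only over polynomial problems of fixed size with a pseudo-polynomial exact version.*

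1. *An fptas for* Multi-objective $\mathscr P$ *gives one for* Min–Max Regret $\mathscr P$ *(compare [1, Theorem 1]).*
2. *Regret instances with optimum at most $1$ can be recognized in polynomial time (compare [1, Theorem 2], for optimum $0$).*
3. *An fptas for* Min–Max $\mathscr P$ *gives one for* Min–Max $\mathscr P'$ *(compare [1, Theorems 3 and 4]).*
4. *A pseudo-polynomial algorithm for* Min–Max Regret $\mathscr P$ *gives an fptas for it (compare [4]).*
5. *The budgeted version of $\mathscr P$ has an fptas.*

**Proof.** Take $\mathscr P=\mathscr P^*$. Statements 1 and 2 contradict Theorem 2. So does statement 3, in view of [1, Theorem 3], and so does statement 4, in view of Section 2.3.

For statement 5, take the instance constructed for $k=\kappa=2$. Bound the value (2) of the first scenario by $N+M(2^m-1)$, and minimize $z_2(x)$. As $M>N$, the budget admits exactly the diagonal pairs with $z_1(x)\le N$. These come from $F^2$ and from the satisfying assignments. The optimum is $N=\nu$ if $\varphi$ is satisfiable and $\nu+1$ otherwise. An fptas run with $\varepsilon=1/(2\nu)$ would distinguish the two cases. □

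### 3.3. Min–max regret knapsack

Theorem 6 of [1] shows that Min–Max Regret Knapsack is not approximable, because instances of optimum $0$ are hard to recognize. This obstacle disappears on any polynomial class of knapsack instances. We show that an fptas may still fail to exist.

Given a knapsack instance with $n$ items, write the weights and the capacity in base $n+1$, all with $r$ digits, most significant first. The *digit matrix* is the $r\times n$ matrix $A$ whose $i$th column contains the digits of the $i$th weight.

**Unimodular Knapsack**

*Input:* Positive integer weights $w_1,\dots,w_n$ with a totally unimodular digit matrix, a capacity $d\in\mathbb N$, and arbitrary profits $v\in\mathbb N^n$.

*Output:* A vector $x\in\{0,1\}^n$ that maximizes $v\cdot x$ subject to $w\cdot x\le d$.

**Theorem 3.** Unimodular Knapsack *can be solved in polynomial time, by $r+1$ linear programs. For constant $k$, its multi-objective and max–min versions have an fptas.*

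**Proof.** Let $b$ be the digit vector of $d$, and let $A_j$ be the $j$th row of $A$. The entries of $A$ are $0$ or $1$, so adding weights produces no carry, and $Ax$ is the digit vector of $w\cdot x$. Therefore $w\cdot x\le d$ if and only if either $Ax=b$ or, for some $j\le r$,
$$A_ix=b_i\ \ (i<j),\qquad A_jx\le b_j-1 .$$
Together with $0\le x\le\mathbf 1$, each of these $r+1$ systems defines an integral or empty polytope, by total unimodularity (see [22]). We compute an optimal vertex of each and keep the best. The approximation schemes are those for general knapsack [1,8]. □

For the lower bounds we use the *closure problem*. Given a finite set $U$ and a set $D$ of ordered pairs of distinct elements of $U$, it asks to minimize a linear function, with integer coefficients of either sign, over
$$Z=\{x\in\{0,1\}^U:\ x_u\le x_v\text{ for all }(u,v)\in D\}.$$
The next lemma encodes equations as digits, a classical device [13]. What matters here is that the resulting instance stays in the polynomial class of Theorem 3.

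**Lemma 4.** *An instance of min–max regret closure can be transformed in polynomial time into an instance of* Min–Max Regret Unimodular Knapsack *with the same number of scenarios and the same optimum.*

**Proof.** Create items $u$ and $\bar u$ for each $u\in U$, and an item $e$ for each $e\in D$. Let $Ax=\mathbf 1$ be the system
$$x_u+x_{\bar u}=1\quad(u\in U),\qquad x_u+x_{\bar v}+x_e=1\quad(e=(u,v)\in D).$$
It forces $x_e=x_v-x_u$, so its 0–1 solutions correspond bijectively to $Z$. The columns of the items $u$ and $\bar u$ form the edge–vertex incidence matrix of a bipartite graph, and the remaining columns are unit vectors. Hence $A$ is totally unimodular.

Take the weights whose digit matrix is $A$, and the capacity $d$ whose digits all equal $1$. No column of $A$ is zero, so the weights are positive. Call a packing *full* if $w\cdot x=d$, which is equivalent to $Ax=\mathbf 1$. Full packings exist because $0\in Z$.

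Let $f^1,\dots,f^k$ be the closure scenarios, extended by zero to the new items. Put $M=1+\max_s\sum_u|f^s_u|$, and give item $i$ the positive profit $Mw_i-f_i^s$ in scenario $s$. If $x'$ is full and $x$ is a packing that is not, the profit of $x'$ exceeds that of $x$ by at least
$$M-f^s\cdot(x'-x)\ \ge\ 1$$
in every scenario. So the scenario optima and the min–max regret optimum are all attained by full packings. A full packing has profit $Md-f^s\cdot x$, and thus has the same regrets as the corresponding member of $Z$. □

Closure is equivalent to $s$–$t$ cut, whose two-scenario regret version is strongly NP-hard [2]. We give a direct reduction from the following NP-complete problem [9, GT24].

**Balanced Complete Bipartite Subgraph**

*Input:* A bipartite graph with sides $V_1,V_2$, and an integer $t\ge1$.

*Question:* Does it contain a complete bipartite subgraph with $t$ vertices on each side?

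**Theorem 4.** Min–Max Regret Unimodular Knapsack *with two scenarios is NP-hard even on instances whose optimum is at most the number of items. It has no fptas unless P = NP.*

**Proof.** After adding isolated vertices, we may assume $|V_1|=|V_2|=\nu$. Let $U=V_1\cup V_2$, and impose $x_u\le x_v$ for all non-adjacent $u\in V_1$ and $v\in V_2$. Then $x\in Z$ if and only if
$$W_1=\{u\in V_1:x_u=1\}\quad\text{and}\quad W_2=\{v\in V_2:x_v=0\}$$
are completely joined.

Take the scenarios $-\sum_{u\in V_1}x_u$ and $\sum_{v\in V_2}x_v$. Their minima are $-\nu$ and $0$, attained at $x=\mathbf 1$ and $x=0$. The regrets of $x$ are therefore $\nu-|W_1|$ and $\nu-|W_2|$. The optimum is always at most $\nu$, and it is at most $\nu-t$ exactly for positive instances.

Now apply Lemma 4. Since regrets are integers, an fptas run with $\varepsilon=1/(\nu+1)$ would find the optimum. □

To obtain ratio $k$, we use a hardness result on graph expansion. Consider a graph $H=(V,E)$ with non-negative rational edge weights $\omega_e$ of total $1$. For $T\subseteq V$, let $\mu(T)$ be half the sum of the weighted degrees in $T$, so that $\mu(V)=1$. Let $\mathrm{cut}(T)$ be the weight of the edges leaving $T$, and let $\Phi(T)=\mathrm{cut}(T)/(2\mu(T))$.

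The SSEH [20] asserts that for every $\eta>0$ there is a $\delta>0$ for which the following two cases are NP-hard to distinguish: some set of measure $\delta$ has $\Phi\le\eta$; every set of measure $\delta$ has $\Phi\ge1-\eta$.

Raghavendra, Steurer and Tulsiani [21] proved that, under the SSEH and P ≠ NP, for every $k\ge 2$ and all sufficiently small $\delta,\gamma>0$, no polynomial-time algorithm distinguishes the following cases:

- there are $k$ disjoint sets of measure $1/k$, each with $\Phi\le\delta+o(\delta)$;
- every set $T$ satisfies $\mu(T)\Phi(T)\ge\Pr[g\ge t,\ g'<t]-\gamma$.

Here $g$ and $g'$ are standard Gaussian variables with correlation $1-\delta/2$, and $t$ is defined by $\Pr[g\ge t]=\mu(T)$. We need only the following consequence.

**Lemma 5.** *Assume the SSEH and P ≠ NP. For all integers $k\ge2$ and $K\ge1$ and every $\eta\in(0,\frac12)$, there is a rational $\theta>0$ such that no polynomial-time algorithm distinguishes between:*

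*(Y) $V$ has a partition into $k$ sets of measure $1/k$ such that the edges between different sets have total weight at most $\theta$;*

*(N) every $T$ with $\eta\le\mu(T)\le1-\eta$ has $\mathrm{cut}(T)\ge K\theta$.*

**Proof.** Take a small rational $\delta$ and $\theta=2\delta$. In the first case of [21], each of the $k$ sets has cut at most $4\delta/k$. Vertices outside these sets have measure zero and can be added to any of them. The crossing edges weigh half the sum of the cuts, which gives (Y).

In the second case, $|t|$ is bounded in terms of $\eta$ for the sets considered in (N). Write $g'=(1-\delta/2)g+\sqrt{\delta-\delta^2/4}\,g''$, where $g''$ is an independent standard Gaussian. For small $\delta$, the conditions $t\le g\le t+\sqrt\delta$ and $g''\le-3$ imply $g'<t$. They hold with probability at least $c\sqrt\delta$, where $c>0$ depends only on $\eta$. Taking $\gamma\le c\sqrt\delta/2$ gives $\mathrm{cut}(T)\ge c\sqrt\delta$, which is at least $K\theta$ when $\delta$ is small enough. □

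**Theorem 5.** *For every constant $k\ge2$,* Min–Max Regret Unimodular Knapsack *with $k$ scenarios is $k$-approximable. Under the SSEH and P ≠ NP, it is not $(k-\varepsilon)$-approximable for any $\varepsilon>0$.*

**Proof.** The upper bound follows from Theorem 3 and (1). For the lower bound, choose $\eta$ and $K$ such that
$$\frac{1-2\eta}{1/k+k/K}>k-\varepsilon,\tag{3}$$
and let $H$ be an instance of the problem in Lemma 5.

We build a closure instance with variables $x_{v,j}$ and $y_{e,j}$, for each vertex $v$, each non-loop edge $e$ and $j=1,\dots,k-1$. The constraints are $x_{v,j}\le x_{v,j+1}$ for $j<k-1$, and $x_{v,j}\le y_{e,j}$ whenever $v$ is an end of $e$. The sets $T_j=\{v:x_{v,j}=1\}$ form a chain, which we complete by $T_0=\emptyset$ and $T_k=V$. Put
$$\Gamma=\sum_{j=1}^{k-1}\ \sum_{e=uv}\omega_e\,(2y_{e,j}-x_{u,j}-x_{v,j}).$$
Then $\Gamma\ge\sum_j\mathrm{cut}(T_j)$, with equality when each $y_{e,j}$ is as small as the constraints allow. Scenario $s\in\{1,\dots,k\}$ is the affine function
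$$f^s=\mu(T_s)-\mu(T_{s-1})+\frac{\Gamma}{K\theta}.$$

We have $f^s\ge0$. The value $0$ is attained when the chain jumps from $\emptyset$ to $V$ at an index other than $s$ and $y$ is minimal. So $f^s$ is itself the regret in scenario $s$.

In case (Y), let $T_j$ be the union of the first $j$ parts and take $y$ minimal. Then $\Gamma\le k\theta$, and the maximum regret is at most $1/k+k/K$.

In case (N), consider any solution. If some $\mu(T_j)$ lies in $[\eta,1-\eta]$, then $\Gamma\ge K\theta$ and every regret is at least $1$. Otherwise let $s$ be the first index with $\mu(T_s)>1-\eta$. Then $\mu(T_{s-1})<\eta$, so $f^s\ge1-2\eta$.

Dropping constant terms does not change regrets, and clearing denominators multiplies them all by the same factor. By Lemma 4 and (3), a $(k-\varepsilon)$-approximation would distinguish (Y) from (N). □

We close this section by noting that the large weights are necessary. If $d$ is polynomially bounded, the packings are the paths of the usual layered dynamic programming graph. All these paths have the same number of arcs, so profits can be turned into non-negative costs without changing regrets. Theorem 5 of [1] then gives an fptas for constant $k$.

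## 4. Non-constant number of scenarios

When $k$ is part of the input, the lower bounds of [1,14,15] are the same for the two criteria. For $\mathscr P^*$, we show that min–max keeps a constant ratio, whereas the best ratio for min–max regret is almost linear in the number of variables.

**Theorem 6.** *For every polynomial problem $\mathscr Q\in\mathscr C$ of fixed size,* Min–Max $\mathrm{Lex}(\mathscr Q)$ *with a non-constant number of scenarios is 2-approximable. In particular, this holds for $\mathscr P^*$.*

**Proof.** Extend each $\alpha_i^s$ and $\beta_i^s$ affinely to $[0,1]$. Their values are non-negative, so moving an argument to an endpoint at distance at most $\frac12$ at most doubles the value.

By linear programming, minimize $\max_s(\alpha^s(\xi)+\beta^s(\zeta))$ over $\xi,\zeta\in[0,1]^m$ under each of the following $2m+1$ sets of constraints:

- $L_0$: $\xi=\zeta$;
- $L_i$, for $i=1,\dots,m$: $\xi_j=\zeta_j$ for $j<i$, $\xi_i=1$ and $\zeta_i=0$;
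- $L_i'$, for $i=1,\dots,m$: $\xi=\zeta$ and $\xi_i=\frac12$.

Round each optimal solution to the nearest integers, with halves rounded up. The one exception is coordinate $i$ in $L'_i$, where we set $x_i=1$ and $y_i=0$. The programs $L_i$ and $L_i'$ give strict pairs. The program $L_0$ gives a pair $(x,x)$, which we keep only if $x\in F$. Each pair has value at most twice the optimum of its program. We return the best pair kept.

If an optimal solution is a strict pair, it is feasible for some $L_i$, and we are done. Otherwise let $(x^*,x^*)$ be optimal. The computed solution $(\xi,\xi)$ of $L_0$ has value at most $\mathrm{opt}(I)$. If $\xi$ rounds to $x^*$, we have found an optimal solution. If not, then $|\xi_i-x_i^*|\ge\frac12$ for some $i$, so the segment from $\xi$ to $x^*$ contains a point whose $i$th coordinate is $\frac12$. By convexity, $L'_i$ has optimum at most $\mathrm{opt}(I)$, and its rounded solution has value at most $2\,\mathrm{opt}(I)$. □

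**Theorem 7.** *For any $\varepsilon\in(0,1)$,* Min–Max Regret $\mathscr P^*$ *with $n$ variables and a non-constant number of scenarios is not $n^{1-\varepsilon}$-approximable, unless P = NP.*

**Proof.** The reduction in Theorem 2 takes time polynomial in $|\varphi|$ and $k$. Apply it with $k=\nu^{\lceil2/\varepsilon\rceil}$. The instance has $n=16\nu k\lceil\log_2k\rceil$ variables. Since $\nu\le k^{\varepsilon/2}$, we have $n\le k^{1+\varepsilon}$ for large $\nu$, and so $n^{1-\varepsilon}<k$. An $n^{1-\varepsilon}$-approximation would thus distinguish optimum $1$ from optimum $k$. □

The exponent is best possible, because the regret version of every polynomial problem of fixed size is $(n+1)$-approximable. To see this, minimize the maximum regret over the convex hull of $X$, a relaxation studied in [18], and write the optimum as a convex combination of at most $n+1$ solutions. Both steps take polynomial time by the ellipsoid method [11]. Regrets are affine and non-negative, so the solution with the largest multiplier has maximum regret at most $(n+1)\,\mathrm{opt}(I)$.

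## References

[1] H. Aissi, C. Bazgan, D. Vanderpooten, Approximation of min–max and min–max regret versions of some combinatorial optimization problems, European Journal of Operational Research 179 (2007) 281–290.

[2] H. Aissi, C. Bazgan, D. Vanderpooten, Complexity of the min–max (regret) versions of min cut problems, Discrete Optimization 5 (2008) 66–73.

[3] H. Aissi, C. Bazgan, D. Vanderpooten, Min–max and min–max regret versions of combinatorial optimization problems: A survey, European Journal of Operational Research 197 (2009) 427–438.

[4] H. Aissi, C. Bazgan, D. Vanderpooten, General approximation schemes for min–max (regret) versions of some (pseudo-)polynomial problems, Discrete Optimization 7 (2010) 136–148.

[5] C. Büsing, K.-S. Goetzmann, J. Matuschke, S. Stiller, Reference points and approximation algorithms in multicriteria discrete optimization, European Journal of Operational Research 260 (2017) 829–840.

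[6] A. Chassein, M. Goerigk, On scenario aggregation to approximate robust optimization problems, arXiv:1611.09754, 2016.

[7] I. Doron-Arad, A. Kulik, H. Shachnai, Lower bounds for matroid optimization problems with a linear constraint, in: Proceedings of ICALP 2024.

[8] T. Erlebach, H. Kellerer, U. Pferschy, Approximating multiobjective knapsack problems, Management Science 48 (2002) 1603–1612.

[9] M. Garey, D. Johnson, Computers and Intractability, Freeman, 1979.

[10] C. Glaßer, C. Reitwießner, H. Schmitz, M. Witek, Approximability and hardness in multi-objective optimization, in: Proceedings of CiE 2010.

[11] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[12] V. Kaibel, A. Loos, Finding descriptions of polytopes via extended formulations and liftings, in: A.R. Mahjoub (Ed.), Progress in Combinatorial Optimization, ISTE–Wiley, 2011.

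[13] R.M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum Press, 1972, pp. 85–103.

[14] A. Kasperski, P. Zieliński, On the approximability of minmax (regret) network optimization problems, Information Processing Letters 109 (2009) 262–266.

[15] A. Kasperski, P. Zieliński, On the approximability of robust spanning tree problems, Theoretical Computer Science 412 (2011) 365–374.

[16] P. Kouvelis, G. Yu, Robust Discrete Optimization and Its Applications, Kluwer, 1997.

[17] E. Kushilevitz, N. Nisan, Communication Complexity, Cambridge University Press, 1997.

[18] A. Mastin, P. Jaillet, S. Chin, Randomized minmax regret for combinatorial optimization under uncertainty, arXiv:1401.7043, 2014.

[19] C.H. Papadimitriou, M. Yannakakis, On the approximability of trade-offs and optimal access of web sources, in: Proceedings of FOCS 2000, pp. 86–92.

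[20] P. Raghavendra, D. Steurer, Graph expansion and the unique games conjecture, in: Proceedings of STOC 2010, pp. 755–764.

[21] P. Raghavendra, D. Steurer, M. Tulsiani, Reductions between expansion problems, in: Proceedings of CCC 2012, pp. 64–73.

[22] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.
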